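# A MIDPOINT CONDITION FOR PROJECTIONS ONTO CLOSED CONVEX SETS, AND ITS EXACT LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an idempotent mapping of a real Hilbert space, with closed image $C$. Domokos, Ingram, and Marsh showed that a linearity condition together with an orthogonality condition makes $C$ convex and $F$ its metric projection. We determine what remains when the orthogonality condition is omitted. The linearity condition, even if imposed only at midpoints, still forces $C$ to be convex. It forces $F$ to be the metric projection if and only if $C$ contains no ray or lies in no closed hyperplane. For continuous $F$, exceptions occur only when $C$ is a proper closed affine subspace or a half-space of one, and we list them all. If $F$ is continuous and satisfies only the weaker triangle condition of the same authors, then $C$ can be nonconvex, but each chord of length $\ell$ stays within $\ell/\sqrt8$ of $C$. This constant is best possible in every dimension greater than one.

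*2020 Mathematics Subject Classification.* Primary 52A27; Secondary 41A50, 46C05.

*Key words and phrases.* Hilbert space, metric projection, retraction, recession cone.

## 1. Introduction

Throughout, $X$ is a real Hilbert space. Each nonempty closed convex set $C\subset X$ has a *metric projection* $P\colon X\to C$, which sends a point to the point of $C$ nearest to it. We write $[x,y]$ for a closed segment, and $\operatorname{conv}$, $\operatorname{aff}$, and $\operatorname{bd}$ for convex hull, affine hull, and boundary. A *ray* is a set $\{q+td\mid t\ge0\}$ with $d\neq0$. Hyperplanes need not contain the origin. The basic description of $P$ is the following.

**Theorem 1.1.** [3] *Let $C$ be closed and convex, $x\in X$, and $p\in C$. Then $p=P(x)$ if and only if $\langle x-p,y-p\rangle\le0$ for every $y\in C$.*

There are several ways to recognize $P$ without assuming that its image is convex. A set with a single-valued nearest point mapping is convex if that mapping is nonexpansive (Phelps [6]), or merely continuous (Asplund [1]). Zarantonello [7] took the inequality of Theorem 1.1 as a condition on an arbitrary mapping, and Bruck [2] studied its analogue for retractions in Banach spaces. Ingram and Marsh [5] characterized projections onto cones by idempotence, homogeneity, and a conditional additivity.

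The work closest to ours is that of Domokos, Ingram, and Marsh [4]. For a mapping $F\colon X\to X$ with closed image $C=F(X)$, they introduced these properties.

**(F1)** $F\circ F=F$.

**(F2)** If $x\notin C$, $y\in C$, and $\langle x-F(x),y-F(x)\rangle\ge0$, then $F(tx+(1-t)y)=tF(x)+(1-t)y$ for $0\le t\le1$.

**(F2′)** If $x\notin C$, $y\in\operatorname{bd}C$, $[x,y]\cap C=\{y\}$, and $\langle x-F(x),y-F(x)\rangle>0$, then $F([x,y])\subset\operatorname{conv}\{x,F(x),y\}$.

**(F3)** If $x,y\in\overline{X\setminus C}$ and $F$ is affine on $[x,y]$, then $x-F(x)$ and $y-F(y)$ are orthogonal to $F(x)-F(y)$.

**(F4)** Each segment $[x,y]$ contains a point $z$ with $z-F(z)$ orthogonal to $F(x)-F(y)$.

**Theorem 1.2.** [4, Theorem 4.3] *A mapping with closed image is the metric projection onto a convex set exactly when it satisfies* (F1), (F2), *and either* (F3) *or* (F4).

**Theorem 1.3.** [4, Theorem 4.4] *A continuous mapping is the metric projection onto a closed convex set exactly when it satisfies* (F1), (F2′), *and* (F4).

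In [4], (F3) or (F4) is used both to prove that $C$ is convex and to identify $F$ with $P$. Example 5.2 of [4], whose image is a ray in the plane, shows that (F1) and (F2) do not always suffice for the second step. All the examples there have convex images, so they do not decide what is needed for the first step.

Our aim is to find exactly how far Theorems 1.2 and 1.3 survive the removal of both (F3) and (F4). We also reduce (F2) to its midpoint case.

**(F2m)** If $x\notin C$, $y\in C$, and $\langle x-F(x),y-F(x)\rangle\ge0$, then
$$F\Big(\frac{x+y}{2}\Big)=\frac{F(x)+y}{2}.$$

Call $F$ *admissible* if it has a closed image and satisfies (F1) and (F2m). Neither continuity nor any nearest point property is assumed.

In Section 3 we prove that every admissible mapping has a convex image. For continuous mappings with (F1) and (F2′), we obtain a sharp bound on the failure of convexity.

In Section 4 we show that a closed convex set is the image of an admissible mapping other than $P$ precisely when it contains a ray and lies in a closed hyperplane. We then find all continuous admissible mappings. Those other than metric projections are oblique retractions onto affine subspaces and direct analogues of [4, Example 5.2].

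Section 5 contains the constructions that show these results to be sharp.

## 2. Preliminaries

All the properties above are preserved under conjugation by a translation. When $C$ is closed and convex, we may therefore assume that $0\in C$. We then let $V$ be the linear span of $C$, let $M=\overline V$, and let $Q$ be the orthogonal projection onto $M$. Note that $P=P\circ Q$. The *recession cone*
$$R=\{d\in X\mid td\in C\text{ for all }t\ge0\}$$
is a closed cone contained in $C$. The next two observations are standard.

**Observation 2.1.** *Let $C$ be closed and convex with $0\in C$. If $q+t_kd\in C$ for some $q,d\in X$ and some sequence $t_k\to\infty$, then $c+td\in C$ for all $c\in C$ and $t\ge0$. In particular, $d\in R$.*

*Proof.* The point $c+td$ is the limit of $(1-t/t_k)c+(t/t_k)(q+t_kd)$. □

Thus $C$ contains no ray exactly when $R=\{0\}$. It lies in no closed hyperplane exactly when $M=X$.

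**Observation 2.2.** *Let $C$ be convex with $0\in C$, and let $K$ be a nonempty intersection of $C$ with an open convex set. Then $\operatorname{aff}K=V$, and each $v\in V$ belongs to $\kappa(K-K)$ for all large $\kappa$.*

*Proof.* If $c_0\in K$ and $c\in C$, then $c_0+\varepsilon(c-c_0)\in K$ for small $\varepsilon>0$. Hence the convex symmetric set $K-K$ spans $V$. □

Now let $F$ be idempotent, so that its image $C$ is its fixed point set. For $x\notin C$, put
$$H(x)=\{w\in X\mid\langle x-F(x),w-F(x)\rangle>0\},\qquad D(x)=C\cap H(x).$$
The set $H(x)$ is an open half-space containing $x$.

**Lemma 2.1.** *Let $F$ be admissible, $x\notin C$, and $y\in D(x)\cup\{F(x)\}$. Let $w=tx+(1-t)y$, where $t=2^{-k}$ and $k\ge0$ is an integer. Then*
$$w-F(w)=t(x-F(x))\quad\text{and}\quad y-F(w)=t(y-F(x)).$$
*In particular, $w\notin C$, and $y\in D(w)$ if $y\in D(x)$.*

*Proof.* The identities are trivial for $k=0$. If they hold for $k$, then (F2m) applies to the pair $w,y$ and gives them for $k+1$. □

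**Lemma 2.2.** *Let $F$ be admissible and $x\notin C$. Then*

(a) *$[F(x),y]\subset C$ for every $y\in D(x)$;*

(b) *$D(x)$ is convex;*

(c) *$x\notin\operatorname{aff}D(x)$.*

*Proof.* For (a), write $p_t=tF(x)+(1-t)y$. We show by induction on $k$, for all pairs $x,y$ at once, that $p_t\in C$ when $t\in2^{-k}\mathbb Z\cap[0,1]$. This is clear for $k=0$.

Assume it for $k$, and let $t\in2^{-k-1}\mathbb Z\cap(0,1)$. If $t\le\frac12$, put $w=\frac12(x+y)$. Then $y\in D(w)$ and $p_t=2tF(w)+(1-2t)y$, so $p_t\in C$. If $t>\frac12$, then $p_{2t-1}\in D(x)$, and (F2m) gives $p_t=F\big(\frac12(x+p_{2t-1})\big)\in C$. Since $C$ is closed, (a) follows.

For (b), let $u=x-F(x)$, and take $y,y'\in D(x)$, labeled so that $\langle u,y\rangle\le\langle u,y'\rangle$. Put $w_k=2^{-k}x+(1-2^{-k})y$. By Lemma 2.1, $H(w_k)$ has inner normal $u$ and contains $y$, so it contains $y'$. By (a), $[F(w_k),y']\subset C$. Since $F(w_k)\to y$, the segment $[y,y']$ lies in $C$. It also lies in $H(x)$.

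For (c), suppose that $x\in\operatorname{aff}D(x)$. By (b), we can write $x=c'+\kappa(c-c')$ with $c,c'\in D(x)$ and $\kappa\ge1$. If $t=2^{-k}\le1/\kappa$, then
$$tx+(1-t)c'=c'+t\kappa(c-c')\in D(x)\subset C,$$
contrary to Lemma 2.1. □

## 3. Convexity of the image set

As in [4], we examine a segment whose endpoints lie in $C$ and whose other points do not. The contradiction will come from Lemma 2.2(c), in place of (F3) or (F4).

**Theorem 3.1.** *The image of every admissible mapping is convex.*

*Proof.* Suppose not. Since $C$ is closed, there are distinct $y,z\in C$ such that the open segment $G$ between them misses $C$. Let
$$I=\{x\in G\mid y\in H(x)\},\qquad J=\{x\in G\mid z\in H(x)\}.\tag{1}$$
For $x\in G$, the half-space $H(x)$ contains $x$, so it contains $y$ or $z$. By Lemma 2.2(b), it does not contain both. Hence $G$ is the disjoint union of $I$ and $J$, and
$$\langle x-F(x),z-F(x)\rangle\le0\ \ (x\in I),\qquad\langle x'-F(x'),y-F(x')\rangle\le0\ \ (x'\in J).\tag{2}$$

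Suppose that $I=G$. By (2), $\|z-F(x)\|\le\|z-x\|$ on $G$, so $F(x)\to z$ as $x\to z$ in $G$. By Lemma 2.2(a), $[F(x),y]\subset C$. In the limit $[z,y]\subset C$, which is false. Therefore $J\neq\emptyset$, and likewise $I\ne\emptyset$.

Let $x\in I$ and $x'\in J$. We claim that $F(x')\notin H(x)$. Otherwise $F(x')\ne z$, and the open set $H(x)$ contains a nondegenerate part of $[F(x'),z]$. This segment lies in $C$ by Lemma 2.2(a), so $z\in\operatorname{aff}D(x)$. Since also $y\in D(x)$, we get $x\in\operatorname{aff}D(x)$, contrary to Lemma 2.2(c).

By symmetry, $F(x)\notin H(x')$. Thus
$$\langle x-F(x),F(x')-F(x)\rangle\le0,\qquad\langle x'-F(x'),F(x)-F(x')\rangle\le0.$$
We add these inequalities, as in the usual proof that $P$ is nonexpansive [3]. This gives $\|F(x)-F(x')\|^2\le\langle x-x',F(x)-F(x')\rangle$, and so
$$\|F(x)-F(x')\|\le\|x-x'\|\qquad(x\in I,\ x'\in J).\tag{3}$$

Since $G$ is connected, some $x_*\in G$ is the limit of a sequence $x_n\in I$ and also of a sequence $x_n'\in J$. By (3), applied to all pairs $x_n,x_m'$, the sequences $F(x_n)$ and $F(x_n')$ are Cauchy and have a common limit $p\in C$. By (2),
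$$\langle x_*-p,z-p\rangle\le0\quad\text{and}\quad\langle x_*-p,y-p\rangle\le0.$$
As $x_*$ is a convex combination of $y$ and $z$, it follows that $\|x_*-p\|^2\le0$. Hence $x_*\in C$, a contradiction. □

With (F2′) in place of (F2m), convexity can fail even for a Lipschitz mapping (Example 5.2). The next theorem limits the failure.

**Theorem 3.2.** *Let $F\colon X\to X$ be continuous, with image $C$, and let $F$ satisfy* (F1) *and* (F2′). *Then for distinct $y,z\in C$ and every $x\in[y,z]$,*
$$\operatorname{dist}(x,C)<\frac{\|y-z\|}{\sqrt8}.$$
*If $\dim X\ge2$, no constant smaller than $1/\sqrt8$ is valid for all such $F$.*

*Proof.* The fixed point set $C$ is closed. We may assume that $x\notin C$ and, after shortening the segment, that the open segment $G$ from $y$ to $z$ misses $C$. Let $L$ be the line through $y$ and $z$, and let $\Gamma=F([y,z])$. The set $\Gamma\subset C$ is connected, contains $y$ and $z$, and misses $G$. Hence $\Gamma\not\subset L$.

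Define $I$ and $J$ by (1). They cover $G$, and by continuity they are open in $G$. By (F2′),
$$F([w,y])\subset\operatorname{conv}\{w,F(w),y\}\qquad(w\in I).$$
If $I=G$, then letting $w\to z$ gives $\Gamma\subset L$. So $I\ne G$, and likewise $J\ne G$. By connectedness, $I\cap J$ is a nonempty proper open subset of $G$.

For $w\in I\cap J$, property (F2′) gives $\Gamma\subset\operatorname{conv}\{y,F(w),z\}$. Hence $F(w)\notin L$, and $F(w)$ is the unique point of $\Gamma$ farthest from $L$. So $F$ has a constant value $p$ on $I\cap J$, and $\Gamma$ lies in the nondegenerate triangle $T=\operatorname{conv}\{y,p,z\}$.

Let $w_*=(1-s)y+sz$, with $0<s<1$, be a boundary point of $I\cap J$ in $G$. Then $F(w_*)=p$, and by symmetry we may assume that $w_*\notin J$. This means that
$$(1-s)\langle y-p,z-p\rangle+s\|z-p\|^2\le0.$$
Thus $T$ is obtuse at $p$, and its angles $\alpha$ at $y$ and $\beta$ at $z$ satisfy $\alpha+\beta<\pi/2$.

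Let the bisector of the angle at $p$ meet $G$ at $m$. Let $r$ be the common distance from $m$ to the sides $[y,p]$ and $[z,p]$. The feet of the two perpendiculars are interior to these sides, since $\alpha$, $\beta$, and half the angle at $p$ are acute. By convexity of $1/\sin$ on $(0,\pi)$,
$$\|y-z\|=\frac r{\sin\alpha}+\frac r{\sin\beta}\ge\frac{2r}{\sin\frac{\alpha+\beta}2}>\sqrt8\,r.$$

Suppose that $x\in[y,m]$, the other case being symmetric. Let $x'$ be the foot of the perpendicular from $x$ to $[y,p]$, so that $\|x-x'\|\le r$. In the plane of $T$, the line through $x$ and $x'$ separates $y$ from $z$ and meets $T$ in $[x,x']$. Therefore $\Gamma$ meets $[x,x']$, and $\operatorname{dist}(x,C)\le r$.

The last assertion is proved in Example 5.2. □

## 4. Characterizations

In this section $F$ is admissible. Its image $C$ is convex by Theorem 3.1. We assume that $0\in C$ and use the notation $V$, $M$, $Q$, $R$ of Section 2.

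Call $x$ *oblique* if $F(x)\ne P(x)$. An oblique point lies outside $C$. As in the proof of [4, Theorem 4.1], Theorem 1.1 gives
$$\langle x-F(x),P(x)-F(x)\rangle\ge\|P(x)-F(x)\|^2>0\tag{4}$$
at such a point, so $P(x)\in D(x)$. Conversely, if $x\notin C$ and $D(x)\ne\emptyset$, then $x$ is oblique by Theorem 1.1.

**Lemma 4.1.** *Let $x$ and $x'$ be oblique points with $D(x)\cap D(x')\ne\emptyset$. If $x'-\lambda x\in V$, where $\lambda$ is an integer power of $2$, then*
$$x'-F(x')=\lambda(x-F(x)).$$

*Proof.* Let $K=D(x)\cap D(x')$ and $c_0\in K$. By Observation 2.2, there are $c,c'\in K$ and $\kappa>0$ with
$$(x'-c_0)-\lambda(x-c_0)=\kappa(c-c').$$
For small $t=2^{-k}$, the points
$$y=c_0+\frac{t\kappa}{1-t\lambda}(c-c_0),\qquad y'=c_0+\frac{t\kappa}{1-t}(c'-c_0)$$
belong to $K$, and
$$tx'+(1-t)y'=t\lambda x+(1-t\lambda)y.$$
Call this point $w$. Lemma 2.1, applied to its two representations, gives
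$$t(x'-F(x'))=w-F(w)=t\lambda(x-F(x)).\qquad\square$$

**Lemma 4.2.** *Let $x$ be oblique, let $q=P(x)$, and put $x_k=q+2^k(x-q)$ for $k\ge0$. Then each $x_k$ is oblique, and*
$$x_k-F(x_k)=2^k(x-F(x)).$$
*Moreover, $F(x)-P(x)\in R$, and each $y\in C$ belongs to $D(x_k)$ for all large $k$.*

*Proof.* By Theorem 1.1, $P(x_k)=q\ne x_k$, so $x_k\notin C$. If $F(x_k)=q$, then Lemma 2.1 for the pair $x_k,F(x_k)$ gives $F(x)=q$, which is false. So $x_k$ is oblique.

By (4), $q\in D(x)\cap D(x_k)$. Also $x_k-2^kx\in V$, so Lemma 4.1 gives the stated identity. It can be rewritten as
$$F(x_k)=q+2^k(F(x)-q).$$
These points lie in $C$, so $F(x)-q\in R$ by Observation 2.1. Finally, with $u=x-F(x)$ and $y\in C$,
$$\langle u,y-F(x_k)\rangle=\langle u,y-q\rangle+2^k\langle u,q-F(x)\rangle.$$
By (4), this is positive for large $k$. □

We can now describe $F$ at every oblique point. The argument allows $V$ to be nonclosed.

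**Theorem 4.1.** *Let $F$ be admissible with $0\in C$, let $x$ be oblique, and put $d=F(x)-Q(x)$. Then*

(i) *$d\in R$ and $\langle d,F(x)-P(x)\rangle>0$, so that $d\ne0$;*

(ii) *$Q(x)\in V$ and $x\notin M$;*

(iii) *$F(x')=Q(x')+d$ for every oblique point $x'\in x+M$.*

*Proof.* Put $u=x-F(x)$ and $e=x-Q(x)$. Then $u=e-d$, with $e\in M^\perp$ and $d\in M$. Let $q$ and $x_k$ be as in Lemma 4.2.

For (i), fix $v\in V$. By Observation 2.2, there are $y,y'\in C$ and $\rho=2^{-j}\le1$ with $\rho v=y-y'$. Define
$$w_k=\rho2^{-k}x_k+(1-\rho2^{-k})y=y+\rho(x-q)+\rho2^{-k}(q-y).$$
For large $k$, Lemma 4.2 gives $y\in D(x_k)$. Lemma 2.1 then shows that $w_k-F(w_k)=\rho u$ and $y\in D(w_k)$. So $w_k$ is oblique, and by Lemma 4.2 the vector
$$r_k=\rho^{-1}\big(F(w_k)-P(w_k)\big)$$
belongs to $R$. Since $R\subset M$,
$$\|e\|^2+\operatorname{dist}(d,R)^2\le\|u+r_k\|^2=\rho^{-2}\|w_k-P(w_k)\|^2\le\rho^{-2}\|w_k-y'\|^2.$$
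As $k\to\infty$, the right side tends to $\|x-q+v\|^2$. The infimum of this quantity over $v\in V$ is $\operatorname{dist}(x,M)^2=\|e\|^2$. Hence $\operatorname{dist}(d,R)=0$, and $d\in R$ because $R$ is closed. Also, by (4),
$$\langle d,F(x)-P(x)\rangle=\langle u,P(x)-F(x)\rangle>0.$$

For (ii), we have $Q(x)=F(x)-d\in V$ by (i). By Observation 2.2, $\operatorname{aff}D(x)=V$, so $x\notin V$ by Lemma 2.2(c). Thus $x\ne Q(x)$.

For (iii), part (ii) gives $x'-x=Q(x')-Q(x)\in V$. Form the points $x_k'$ from $x'$ as in Lemma 4.2. Then $x_k'-x_k\in V$, and $0\in D(x_k)\cap D(x_k')$ for large $k$. Lemmas 4.1 and 4.2 give $x'-F(x')=x-F(x)$. Applying $Q$ completes the proof. □

**Theorem 4.2.** *For a nonempty closed convex set $C\subset X$, the following are equivalent.*

(a) *$P$ is the only admissible mapping with image $C$.*

(b) *$P$ is the only mapping with image $C$ that satisfies* (F1) *and* (F2).

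(c) *$C$ contains no ray, or $C$ lies in no closed hyperplane.*

*Proof.* The metric projection satisfies (F1) and (F2) by Theorem 1.2, and (F2) implies (F2m). So (a) implies (b). Example 5.1 below shows that (b) implies (c).

Finally, translate so that $0\in C$. If an admissible mapping with image $C$ has an oblique point, then $R\ne\{0\}$ and $M\ne X$ by Theorem 4.1. So (c) implies (a). □

Theorems 3.1 and 4.2 give the following strengthening of Theorem 1.2.

**Corollary 4.1.** *Let $F\colon X\to X$ have a closed image $C$ that is bounded or has dense affine hull. Then $C$ is convex and $F$ is its metric projection if and only if $F$ satisfies* (F1) *and* (F2m).

Continuity leaves far fewer exceptional sets, and the exceptional mappings can be written down.

**Theorem 4.3.** *Let $F$ be a continuous admissible mapping that is not the metric projection $P$ onto its image $C$. After a translation, there is a closed subspace $M$, with $\{0\}\ne M\ne X$, such that either*

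(i) *$C=M$, or*

(ii) *$C=\{v\in M\mid\langle b,v\rangle\ge0\}$ for a unit vector $b\in M$.*

*Furthermore,*
$$F(v+e)=P(v+\delta(e))\qquad(v\in M,\ e\in M^\perp),\tag{5}$$
*where $\delta\colon M^\perp\to M$ is continuous, is not identically zero, satisfies $\delta(2e)=2\delta(e)$, and in case* (ii) *takes its values in $[0,\infty)b$.*

*Conversely, for all such $C$ and $\delta$, formula* (5) *defines a continuous admissible mapping with image $C$ that differs from $P$. It satisfies* (F2) *if and only if $\delta$ is positively homogeneous.*

*Proof.* Assume that $0\in C$, and let $M=\overline V$ as before. Fix an oblique point $x_0$, and put $e=x_0-Q(x_0)$ and $d=F(x_0)-Q(x_0)$. Both are nonzero by Theorem 4.1, so $\{0\}\neq M\ne X$. Let $\mu=\inf_{c\in C}\langle d,c\rangle$, which may be $-\infty$, and set
$$O=\{v\in V\mid v+e\text{ is oblique}\},\qquad W=\{v\in V\mid\langle d,v+d\rangle>\mu\}.$$

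The set $O$ is open in $V$ and contains $Q(x_0)$. For $v\in O$, Theorem 4.1 gives $F(v+e)=v+d$ and $\langle d,v+d\rangle>\langle d,P(v)\rangle\ge\mu$. Hence $O\subset W$.

Suppose that $v\in V\setminus O$ is a limit of points of $O$. By continuity, $v+d=F(v+e)=P(v)$. Theorem 1.1 then gives $\langle d,c\rangle\ge\langle d,v+d\rangle$ for all $c\in C$, so $v\notin W$. Thus $O$ is nonempty, open, and closed in the convex set $W$, and therefore $O=W$.

It follows that $C$ contains $W+d=\{c\in V\mid\langle d,c\rangle>\mu\}$. Taking closures and using the definition of $\mu$, we find that
$$C=\{c\in M\mid\langle d,c\rangle\ge\mu\}.$$
If $\mu=-\infty$, this is case (i). Otherwise, a translation by a vector of $M$ makes $\mu=0$, which is case (ii). In both cases $V=M$.

With this normalization, the argument applies to every oblique point $x_0$. In case (ii), it shows that the associated vector $d$ is a positive multiple of $b$. For $v\in W$, we have $F(v+e)=v+d=P(v+d)$. If $v\in M\setminus W$, we are in case (ii) and $\langle b,v+d\rangle\le0$, so
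$$F(v+e)=P(v)=v-\langle b,v\rangle b=P(v+d).$$
Hence (5) holds with $\delta(e)=d$ when $M+e$ contains an oblique point, and with $\delta(e)=0$ otherwise.

Formula (5) gives $\delta(e)=F(e)$, so $\delta$ is continuous. For $e\ne0$, the pair $x=e$, $y=0$ satisfies
$$\langle x-F(x),y-F(x)\rangle=\|\delta(e)\|^2\ge0.$$
Thus (F2m) gives $\delta(e/2)=\delta(e)/2$. In the same way, (F2) gives positive homogeneity.

Conversely, let $F$ be defined by (5). It is continuous. Since $\delta(0)=0$, it is idempotent with image $C$. Also $F(e)=\delta(e)\ne0=P(e)$ for some $e\in M^\perp$.

Let $x=v+e\notin C$ and $y\in C$ satisfy $\langle x-F(x),y-F(x)\rangle\ge0$. Take $t=\frac12$, or any $t\in[0,1]$ if $\delta$ is positively homogeneous. Then
$$F(tx+(1-t)y)=P\big(t(v+\delta(e))+(1-t)y\big).\tag{6}$$
If $v+\delta(e)\in C$, the right side is $tF(x)+(1-t)y$.

Otherwise we are in case (ii), with $\langle b,v\rangle\le\langle b,v+\delta(e)\rangle<0$ and $F(x)=v-\langle b,v\rangle b$. The assumed inequality reads $\langle b,v\rangle\langle b,y\rangle\ge0$, so $\langle b,y\rangle=0$. Thus $v+\delta(e)$ and $y$ both lie in the half-space $\{w\in M\mid\langle b,w\rangle\le0\}$, on which $P$ is affine. Again the right side of (6) is $tF(x)+(1-t)y$. □

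Example 5.2 of [4] is case (ii) with $X=\mathbb R^2$, $M=\mathbb R\times\{0\}$, $b=(1,0)$, and $\delta(0,t)=(\max\{t,0\},0)$.

## 5. Examples

The first two examples complete the proofs of Theorems 4.2 and 3.2. The last two show that two natural further weakenings of the hypothesis are impossible.

**Example 5.1.** *Every closed convex set that contains a ray and lies in a closed hyperplane is the image of a mapping $F\ne P$ satisfying* (F1) *and* (F2).

*Proof.* Assume that $0\in C$, and choose nonzero vectors $d\in R$ and $e\in M^\perp$. Let $Z=\{c+se\mid c\in C,\ s>0\}$. A point $w$ belongs to $Z$ exactly when $w-P(w)$ is a positive multiple of $e$. Define
$$F(w)=\begin{cases}c+sd&\text{if }w=c+se\in Z,\\ P(w)&\text{if }w\notin Z.\end{cases}$$
By Observation 2.1, $F$ maps into $C$. It fixes $C$, and $F(e)=d\ne0=P(e)$.

If $x\in Z$, the conclusion of (F2) holds for every $y\in C$, because $F$ is affine on the convex set $Z\cup C$.

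Now let $x\notin Z\cup C$, let $y$ be as in (F2), and put $w=tx+(1-t)y$. Since $F(x)=P(x)$ and $P$ satisfies (F2), we have $w-P(w)=t(x-P(x))$. Hence $w\notin Z$, and $F(w)=P(w)=tF(x)+(1-t)y$. □

**Example 5.2.** *Let $\dim X\ge2$ and $0<\theta<1/\sqrt8$. There is a Lipschitz mapping satisfying* (F1) *and* (F2′) *whose image $C$ contains points $y,z$ with*
$$\operatorname{dist}\Big(\frac{y+z}2,\,C\Big)>\theta\,\|y-z\|.$$

*Proof.* Identify a two-dimensional subspace of $X$ with $\mathbb R^2$, and fix $0<k<1$. Put
$$a_\pm=(\pm1,k),\qquad C=[0,\infty)a_+\cup[0,\infty)a_-,\qquad S=\{(s,t)\mid t\ge k|s|\}.$$
Define $f\colon S\to C$ by
$$f(s,t)=\frac{\max\{s-kt,0\}\,a_++\max\{-s-kt,0\}\,a_-}{1-k^2}.$$
At most one coefficient is nonzero, since $t\ge0$ on $S$. The mapping $f$ is Lipschitz and fixes $C$. Let $F=f\circ P_S$, where $P_S$ is the metric projection of $X$ onto the convex set $S$. Then $F$ is Lipschitz and idempotent, with image $C$.

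Let $x\notin C$ and $y\in C$ satisfy $\langle x-F(x),y-F(x)\rangle>0$. We show that $F([x,y])=[F(x),y]$, which is more than (F2′) requires.

If $P_S(x)\in C$, then $F(x)=P_S(x)$, and the inequality contradicts Theorem 1.1. So $x_0=P_S(x)=(s_0,t_0)$ is interior to $S$ in $\mathbb R^2$, and is the orthogonal projection of $x$ onto that plane. Therefore
$$F([x,y])=f([x_0,y])\quad\text{and}\quad\langle x_0-f(x_0),y-f(x_0)\rangle>0.$$

By symmetry, assume that $y=\gamma a_+$ with $\gamma\ge0$. If $s_0<-kt_0$, then $x_0=\alpha a_-+\beta(-k,1)$ with $\alpha,\beta>0$, and $f(x_0)=\alpha a_-$. The last inner product would then equal $-2k\alpha\beta<0$.

Hence $x_0$ and $y$ both lie in the convex set $\{(s,t)\in S\mid s\ge-kt\}$. On this set,
$$f(s,t)=\frac{\max\{s-kt,0\}}{1-k^2}\,a_+.$$
The coefficient is continuous and monotone along every segment. So $f([x_0,y])=[f(x_0),y]$, as claimed.

Finally, $\|a_+-a_-\|=2$, and the midpoint $(0,k)$ is at distance $k/\sqrt{1+k^2}$ from $C$. The ratio $k/(2\sqrt{1+k^2})$ tends to $1/\sqrt8$ as $k\to1$. □

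**Example 5.3.** *If* (F2) *is required only when its inner product is strictly positive, then uniqueness fails for every closed convex set $C$ that has more than one point and satisfies $\operatorname{aff}C\ne X$. In particular, it fails for a segment in the plane.*

*Proof.* Assume that $0\in C$. Choose $u\notin V$. After adding an element of $C$ to $u$ if necessary, we may assume that $u\notin M^\perp$. Put $F(c+su)=c$ for $c\in C$ and $s>0$, and put $F=P$ elsewhere. This is well defined because $u\notin V$, and $F$ is idempotent with image $C$.

The mapping $F$ is affine on the convex set $C+[0,\infty)u$. At all other points $x$, the inner product in (F2) is never positive, by Theorem 1.1. So the strict version of (F2) holds.

Choose $c,c'\in C$ with $\langle u,c'-c\rangle>0$. Then $F(c+u)=c\ne P(c+u)$. □

**Example 5.4.** *Let $0<\varepsilon<1$. If* (F2) *is required only when*
$$\langle x-F(x),y-F(x)\rangle\ge\varepsilon\,\|x-F(x)\|\,\|y-F(x)\|,$$
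*then the image can be nonconvex, even when $F$ is smooth and satisfies* (F1) *and* (F3).

*Proof.* On $\mathbb R^2$, let $F(s,t)=(s,\frac\varepsilon2\sin s)$. This mapping is idempotent, and its image $C$ is a closed nonconvex curve.

For $x\notin C$ and $y\in C$, the inner product above is at most $\frac\varepsilon2\|x-F(x)\|\,\|y-F(x)\|$. So the hypothesis holds only for $y=F(x)$, and $F$ is constant on $[x,F(x)]$.

Since $C$ contains no nondegenerate segment, $F$ is affine on $[x,y]$ only if $F(x)=F(y)$. Thus (F3) holds. □

## References

[1] E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* **144** (1969), 235–240.

[2] R. E. Bruck, Jr., Nonexpansive projections on subsets of Banach spaces, *Pacific J. Math.* **47** (1973), 341–355.

[3] W. Cheney and A. A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* **10** (1959), 448–450.

[4] A. Domokos, J. M. Ingram, and M. M. Marsh, Projections onto closed convex sets in Hilbert spaces, *Acta Math. Hungar.* **152** (2017), 114–129.

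[5] J. M. Ingram and M. M. Marsh, Projections onto convex cones in Hilbert space, *J. Approx. Theory* **64** (1991), 343–350.

[6] R. R. Phelps, Convex sets and nearest points, *Proc. Amer. Math. Soc.* **8** (1957), 790–797.

[7] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971, 237–424.
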